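# Instance-Optimal Search with Weak Oracles That Err

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who guides a search by answering comparisons may abstain, and may be wrong. Her error probabilities are unknown, and asking a question again only returns the same answer. Kazemi, Chen, Dasgupta and Karbasi handled abstentions under a doubling assumption and left wrong answers open. We treat both, with no geometric assumption. For each query and target, the algorithm knows only a convex set containing the distribution of the answer. The set must allow every answer to have probability at least $p$.

We give a polynomial-time algorithm that never repeats a query and competes with the best strategy for the given instance. If some strategy finds the target among $n$ objects with $B$ queries and error probability $\delta$, then after $T$ queries ours errs with probability at most
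$$n^{O_\epsilon(\log(1/p))}\,\delta^{(1-\epsilon)T/(T+2B)}.$$
In particular, when $\delta\le n^{-C\log(1/p)}$, it attains a constant fraction of the optimal error exponent with no additional queries. This condition is optimal up to the constant $C$. Assuming local pseudorandom generators, when $\delta=n^{-c_0\log(1/p)}$ every efficient algorithm needs $n^{\Omega(1)}B$ queries on some instances.

## 1 Introduction

In interactive search, an algorithm locates an object that a user has in mind by asking simple questions, such as which of two objects is closer to it. Most guarantees for noisy answers rest on one of two assumptions. Either the probability of each answer is known exactly, or a question can be repeated to obtain an independent answer. Neither is realistic for a single human user.

Kazemi et al. (2018) therefore proposed the *weak oracle*, which may abstain whenever the two distances are within a factor $\alpha$. They showed that a target drawn from a doubling demand $\mu$ can still be found with a number of queries proportional to the entropy of $\mu$. Their oracle never gives a wrong answer, and they ask what happens when it does.

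**Example 1.** A witness searches a photo archive for a face she has seen. When one of two photos is clearly the better likeness, she picks it at least 80% of the time. On close calls she may abstain. We do not know her accuracy on any particular pair, and showing a pair twice is useless. She has time for $B$ questions. We would like to do nearly as well as the best interview of that length for this archive.

Here the algorithm has no likelihood to update, and every informative query can be used only once. Our approach is to *forecast* each answer and to charge every object for its distance from the forecast. The forecasts are chosen so that the target is charged little. They also form a single fictitious user, against whom the optimal strategy can be replayed. The replay shows that a good unasked query always remains.

**Contributions.**

- We give an efficient algorithm for every weak oracle whose answers can all be wrong (Theorem 1). With the optimal strategy's budget $B$ it attains almost a third of the optimal error exponent, and with $O(B/\epsilon)$ queries a $1-\epsilon$ fraction, up to an additive term logarithmic in $n$. It needs neither $B$ nor $\delta$, and it tolerates a user who adapts to the interview.
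- We deduce a constant-factor approximation of the optimal query complexity at high confidence when queries can be repeated (Corollary 2). We also deduce a guarantee for doubling metrics with persistent errors (Corollary 3).
- We show that the additive term is necessary for efficient algorithms, under a standard cryptographic assumption (Theorem 2). Near-optimal search thus has a computational threshold at $\log(1/\delta)=\Theta(\log n\cdot\log(1/p))$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 Related Work

Search through comparisons goes back to Goyal et al. (2008). Karbasi et al. (2012) gave entropy bounds for doubling demands and treated errors by repetition. Kazemi et al. (2018) added abstentions. For arbitrary noiseless queries, the optimal search can be approximated within a logarithmic factor (Hegedüs, 1995; Dasgupta, 2004; Szyfelbein, 2026), and doing better is NP-hard (Laber and Nogueira, 2004).

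One line of work on noise allows repetition. It includes sequential testing with known distributions (Chernoff, 1959), where Gan et al. (2021) obtain the ratio $O(s^{-1}\log(n/\delta)\log n)$ for a separation parameter $s$. Nowak (2011) allows unknown error rates under geometric conditions, and Price and Zhou (2023) give a competitive algorithm for agnostic active learning. A second line forbids repetition but assumes known distributions (Chen et al., 2015, 2017; Jia et al., 2023).

Testing between convex sets of distributions is well understood when the observations are not chosen adaptively (Goldenshluger et al., 2015; Brandão et al., 2020). Appel and Kosoy (2025) and Chen and Rakhlin (2025) study interactive decisions with such sets, where actions can be reused. We know of no earlier guarantee relative to the optimal adaptive strategy when the noise is unknown and queries cannot be repeated.

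Several of our tools are borrowed. The forecasting step is a form of defensive forecasting (Vovk et al., 2005) and is closest to the market-based estimator of Appel and Kosoy. The forecast is a version of the Augustin mean (see Nakiboğlu, 2019). Lemma 1(b) is the optimality condition for a Rényi projection (see Larsson et al., 2025). Our change of measure follows Arimoto (1973), and our capped weights follow Warmuth and Kuzmin (2008). The hardness proof uses coset coding (Ozarow and Wyner, 1984) and a lemma of Gentry and Wichs (2011). Applebaum (2013) earlier derived polynomial inapproximability from local generators.

## 3 Definitions and Preliminaries

Let $\mathcal M$ be a set of $n\ge2$ objects, and let the *demand* $\mu$ be a distribution on $\mathcal M$ with full support. Let $Q$ be a set of $m$ queries and $Y$ a finite set of at least two answers. Logarithms are natural unless a base is shown.

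**Weak Oracles.** We describe a user only by constraints on her answers.

**Definition 1.** A *weak oracle* assigns to each query $q$ and object $h$ a polytope $K_{q,h}$ of distributions on $Y$, given by linear inequalities. It is *$p$-fallible* if every $K_{q,h}$ contains a distribution whose entries are all at least $p>0$.

A user with target $t$ answers $q$ with a sample from some distribution in $K_{q,t}$. A *static* user fixes these distributions in advance and answers independently. An *adaptive* user may choose each one after seeing the history. No query may be asked twice. Queries that can be repeated are modeled by listing several copies. Fallibility does not force the user to err. It only means that no single answer can be trusted completely.

**Comparisons with Errors.** Let $d$ be a metric on $\mathcal M$ and let $\alpha\ge1$. A query is a pair $\{x,y\}$, and the answers are $x$, $y$ and "?". For the oracle of Kazemi et al., naming the object closer to $t$ is always legal (ties are broken in a fixed way). Abstaining is legal when the ratio of the larger distance to the smaller is less than $\alpha$. For an error rate $0<\eta<1/2$, let $K_{q,t}$ consist of all distributions that give probability at least $1-\eta$ to the legal answers. This oracle is $\eta/2$-fallible. Active learning on a finite pool with Massart noise is another instance of Definition 1.

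**The Benchmark.** Two nearly identical objects may be distinguished by only one comparison, whose answer may be wrong. We therefore allow the output to be a shortlist. A *$(B,L)$-strategy* is a randomized procedure, with unlimited computation, that always asks at most $B$ queries and outputs at most $L$ objects. Define
$$\delta(B,L)=\inf_{(B,L)\text{-strategies}}\ \sum_{t\in\mathcal M}\mu(t)\sup_{\text{static users with target }t}\Pr[t\text{ is not output}].$$
Exact search is the case $L=1$. This benchmark only has to succeed on average over the demand, and only against static users.

**Distance to a Convex Set.** Fix $0<\epsilon\le1/10$ and put
$$\ell=\log(e/p),\qquad \theta=\epsilon/\ell .$$
Let $R$ be a distribution on $Y$ with positive entries, and let $K$ be one of the sets of a $p$-fallible oracle. Define
$$\beta(R,K)=\max_{P\in K}\sum_y R(y)^{1-\theta}P(y)^\theta .$$
The maximizer $P$ is unique by strict concavity, and we call it the *projection* of $R$. The *distance* is $\rho=-\theta^{-1}\log\beta$, and the *tilt* is the distribution $G=R^{1-\theta}P^\theta/\beta$.

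**Lemma 1.** *The projection satisfies $P\ge p^2R$, and:*

(a) $0\le\rho\le\log(1/p)$;

(b) $\mathbb E_{P'}\big[(R/G)^{(1-\theta)/\theta}\big]\le e^{-\rho}$ *for every* $P'\in K$;

(c) $\mathbb E_{R}\big[(R/P)^{\theta}\big]\le e^{(1+3\epsilon)\theta\rho}$.

*Proof.* Let $P^\circ\in K$ have all entries at least $p$. It shows that $\beta\ge p^\theta$, and Hölder's inequality gives $\beta\le1$. This proves (a).

The projection has no zero entry, since otherwise moving towards $P^\circ$ would increase the objective at an infinite rate. First-order optimality therefore gives
$$\mathbb E_{P'}\big[(R/P)^{1-\theta}\big]\le\beta\qquad\text{for all }P'\in K. \tag{1}$$
Since $R/G=\beta\,(R/P)^\theta$, the expectation in (b) is at most $\beta^{(1-\theta)/\theta}\beta=e^{-\rho}$. Taking $P'=P^\circ$ in (1) gives $R/P\le p^{-1/(1-\theta)}\le p^{-2}$.

For (c), let $Z=\log(R/P)\le 2\ell-2$ and $\phi(z)=e^{-z}-1+z$. We claim that
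$$\phi(\pm\theta z)\le\tfrac54\,\epsilon\theta\,\phi(z)\qquad\text{for }z\le2\ell-2 .$$
For $z\le0$, the power series gives $\phi(\pm\theta z)\le\theta^2\phi(z)$. For $0\le z\le2\ell-2$, we have $\phi(\pm\theta z)\le e^{2\epsilon}\theta^2z^2/2$ and $\phi(z)\ge z^2/(2+z)\ge z^2/(2\ell)$. The claim follows because $e^{2\epsilon}\le5/4$.

Put $\kappa=\mathbb E_RZ$. As $\mathbb E_Re^{-Z}=1$, we also have $\kappa=\mathbb E_R\phi(Z)$. Hence
$$\mathbb E_Re^{\pm\theta Z}=1\pm\theta\kappa+\mathbb E_R\phi(\mp\theta Z)\le\exp\!\big((\pm1+\tfrac54\epsilon)\theta\kappa\big).$$
With the minus sign the left side is $\beta$, so $\rho\ge(1-\frac54\epsilon)\kappa$. The plus sign now gives (c), since $(1+\frac54\epsilon)/(1-\frac54\epsilon)\le1+3\epsilon$. ∎

## 4 Main Results

We first present the algorithm and compare it with $\delta(B,L)$. We then treat two special cases, and finally show that efficient algorithms cannot compete at low confidence.

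### 4.1 Search by Forecasting

The algorithm keeps a distribution $\pi$ on the objects and a score $S_h$ for each object $h$. The *forecast* $R_q$ for a query $q$ is the distribution on $Y$ that maximizes
$$\frac{m}{1-\theta}\sum_h\pi(h)\log\beta(R,K_{q,h})+\frac1{|Y|}\sum_y\log R(y). \tag{2}$$
The function $R^{1-\theta}P^\theta$ is jointly concave, so (2) is strictly concave. It tends to $-\infty$ at the boundary of the simplex, so $R_q$ is unique and positive. We write $P_{q,h}$, $\rho_{q,h}$ and $G_{q,h}$ for the projection, distance and tilt of $(R_q,K_{q,h})$. We assume $n\ge2L$, since otherwise we can output every object.

> **Algorithm 1: FORECAST**
>
> **Input:** a $p$-fallible oracle, the demand $\mu$, and parameters $L$, $T$, $\epsilon$.
>
> 1. Set $\pi\leftarrow\mu$, and set $S_h\leftarrow(1+1/\theta)\log(1/\mu(h))$ for all $h$.
> 2. Repeat $T$ times, or until no query is left:
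>    - Compute $R_q$ for every unasked query $q$.
>    - Let the *level* $\lambda$ be the least number for which the weights $v_h=\min\{1,e^{\theta(\lambda-S_h)}\}$ sum to $2L$.
>    - Ask the unasked query $q$ with the largest *gain* $\sum_hv_h\rho_{q,h}$, and let $y$ be the answer.
>    - For all $h$, add $\rho_{q,h}$ to $S_h$ and multiply $\pi(h)$ by $G_{q,h}(y)$. Normalize $\pi$.
> 3. Output the $2L-1$ objects with the lowest scores.

For $L=1$ the output is a single object.

**Theorem 1.** *For every $p$-fallible weak oracle, all $B,L,T\ge1$, every target $t$ and every adaptive user, FORECAST fails to output $t$ with probability at most*
$$\left(\frac5{\epsilon\,\mu(t)}\right)^{2\log(e/p)/\epsilon}\ \delta(B,L)^{(1-6\epsilon)\,T/(T+2B)} .$$

*Proof.* We show that (a) the target's score stays small, (b) any good strategy accumulates a large distance for the objects it discards, (c) some unasked query therefore has a large gain, and (d) the level consequently rises.

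Once a query has been asked, we freeze its forecast at the value it had at that moment. Let $D_h$ be the sum of $\rho_{q,h}$ over the queries asked so far, so that $S_h=D_h+(1+1/\theta)\log(1/\mu(h))$.

**(a)** In (2), replace each maximum over $K_{q,h}$ by the value at the fixed distribution $P_{q,h}$. The resulting smooth function is at most (2) and equals it at $R_q$, so $R_q$ maximizes it too. Its partial derivative in $R(y)$ at $R_q$ is
$$\frac{m\sum_h\pi(h)G_{q,h}(y)+1/|Y|}{R_q(y)} .$$
These derivatives are equal for all $y$, and the numerators sum to $m+1$. Thus
$$(m+1)R_q(y)=m\sum_h\pi(h)G_{q,h}(y)+\frac1{|Y|}. \tag{3}$$
By (3), each step multiplies $\pi(t)$ by at least $\frac m{m+1}G_{q,t}(y_q)/R_q(y_q)$, where $y_q$ is the answer. There are at most $m$ steps, and $\pi(t)$ never exceeds $1$. So on every sequence of answers,
$$\prod_{q\text{ asked}}\frac{R_q(y_q)}{G_{q,t}(y_q)}\ge\frac{\mu(t)}e .$$
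By Lemma 1(b), whatever the user does, the process
$$e^{D_t}\prod_{q\text{ asked}}\big(R_q(y_q)/G_{q,t}(y_q)\big)^{(1-\theta)/\theta}$$
is a supermartingale that starts at $1$. At the end we therefore have $\mathbb Ee^{D_t}\le(e/\mu(t))^{(1-\theta)/\theta}$, and hence
$$\mathbb Ee^{S_t}\le e^{1/\theta}\mu(t)^{-2/\theta}. \tag{4}$$

**(b)** Fix $\delta\in(\delta(B,L),1]$ and a $(B,L)$-strategy with average error at most $\delta$. On target $h$ it errs with probability at most $\delta/\mu(h)$ against every static user. Put
$$\Lambda=(1-3\epsilon)\log\frac1\delta-\frac2\theta\log\frac e\epsilon,\qquad u_h=\Lambda+\frac2\theta-\log\frac1{\mu(h)} .$$

Fix any state of FORECAST. Every query now has a forecast, either frozen or current. As a thought experiment, run the strategy from the beginning on fresh answers $y_q\sim R_q$, drawn independently. Let $A$ be the set of queries it asks and $O$ its output. In (b) and (c), probabilities refer only to this experiment. We claim that for every $h$ the event
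$$F=\Big\{h\notin O\ \text{ and }\ \sum_{q\in A}\rho_{q,h}\le u_h\Big\}$$
has probability at most $\epsilon$.

Let $X=\prod_{q\in A}R_q(y_q)/P_{q,h}(y_q)$. The distributions $(P_{q,h})_q$ form a static user with target $h$, and $\mathbb E[1_FX^{-1}]$ is the probability of $F$ against that user. It is therefore at most $\delta/\mu(h)$. By Lemma 1(c), the running product of the factors $(R_q(y_q)/P_{q,h}(y_q))^\theta e^{-(1+3\epsilon)\theta\rho_{q,h}}$ is a supermartingale. Hence $\mathbb E[1_FX^\theta]\le e^{(1+3\epsilon)\theta u_h}$. Hölder's inequality gives
$$\Pr[F]\le\mathbb E[1_FX^{-1}]^{\frac\theta{1+\theta}}\,\mathbb E[1_FX^\theta]^{\frac1{1+\theta}}\le\Big(\frac{\delta\, e^{(1+3\epsilon)u_h}}{\mu(h)}\Big)^{\frac\theta{1+\theta}}\le\big(\epsilon^{2/\theta}\big)^{\frac\theta{1+\theta}}\le\epsilon .$$

**(c)** We claim that if $\lambda<\Lambda$, then there is an unasked query with gain at least
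$$(1-2\epsilon)L(\Lambda-\lambda)/B. \tag{5}$$

Let $a_h=\Pr[\sum_{q\in A}\rho_{q,h}>u_h]$. By (b), $a_h\ge1-\epsilon-\Pr[h\in O]$. Since $v_h\le1$, $\sum_hv_h=2L$ and $|O|\le L$, we get
$$\sum_hv_ha_h\ge(1-2\epsilon)L .$$
Let $A'\subseteq A$ consist of the queries that FORECAST has not asked, and put $z_h=D_h+\log(1/\mu(h))-\lambda$. The queries of $A\setminus A'$ contribute at most $D_h$ to $\sum_{q\in A}\rho_{q,h}$. So with probability at least $a_h$, the queries of $A'$ contribute at least $u_h-D_h=\Lambda-\lambda+2/\theta-z_h$. Their contribution is never negative. Therefore
$$\mathbb E\sum_{q\in A'}\sum_hv_h\rho_{q,h}\ \ge\ (1-2\epsilon)L\Big(\Lambda-\lambda+\frac2\theta\Big)-\sum_hv_h\max\{z_h,0\}.$$
We have $v_h\le e^{\theta(\lambda-S_h)}=\mu(h)e^{-\theta z_h}$, so the last sum is at most $1/\theta$. The right side is thus at least $(1-2\epsilon)L(\Lambda-\lambda)>0$. Since $|A'|\le B$, the claim follows.

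**(d)** Let $\psi(z)=\int_{-\infty}^z\min\{1,e^{\theta s}\}\,ds$, and consider the potential
$$\Psi=\max_{x\in\mathbb R}\Big(2Lx-\sum_h\psi(x-S_h)\Big).$$
The function being maximized is concave, and its derivative vanishes at $x=\lambda$. The level never decreases, because scores never decrease. It is also positive, because $\sum_he^{-\theta S_h}\le1$. Let $\lambda^*$ be the level determined by the final scores.

Taking $x=0$ shows that initially $\Psi\ge-1/\theta$. Since $\psi\ge\psi'/\theta$, at the end $\Psi\le2L\lambda^*-2L/\theta$. So $\Psi$ grows by at most $2L\lambda^*$ in total.

On the other hand, $\psi'(z-s)\ge e^{-\theta s}\psi'(z)$ for $s\ge0$, and $\theta\rho_{q,h}\le\epsilon$ by Lemma 1(a). Keeping $x=\lambda$, we see that asking $q$ increases $\Psi$ by at least
$$\sum_h\big(\psi(\lambda-S_h)-\psi(\lambda-S_h-\rho_{q,h})\big)\ge(1-\epsilon)\sum_hv_h\rho_{q,h}.$$

Suppose that $\lambda^*<\Lambda$. By (c), the algorithm does not run out of queries, and (5) applies at each of its $T$ steps. Hence
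$$2L\lambda^*\ge(1-3\epsilon)\,\frac TB\,L(\Lambda-\lambda^*).$$
Solving for $\lambda^*$ gives
$$\lambda^*\ge(1-3\epsilon)\frac T{T+2B}\Lambda\ \ge\ (1-6\epsilon)\frac T{T+2B}\log\frac1\delta-\frac2\theta\log\frac e\epsilon . \tag{6}$$
If $\lambda^*\ge\Lambda$, then (6) holds as well, because $\lambda^*>0$. Thus (6) holds on every sequence of answers.

By the minimality of the level, at most $2L-1$ objects have a score below $\lambda^*$. If $t$ is not output, then $S_t\ge\lambda^*$. We apply Markov's inequality to (4) and (6), use $e^{3/2}<5$, and let $\delta$ decrease to $\delta(B,L)$. ∎

**Running time.** Each step solves at most $m$ concave programs in the $(n+1)|Y|$ variables $R$ and $(P_h)_h$. By (3) and Lemma 1, all entries of the solution are at least $p^2/((m+1)|Y|)$. The objective is strongly concave in $R$, and given $R$ each projection maximizes a strongly concave function. The ellipsoid method therefore computes the forecasts, distances and tilts to exponentially small error in polynomial time. Bisection does the same for the weights. The gap between $e^{3/2}$ and $5$ absorbs these errors.

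**Corollary 1.** *Let $\mu$ be uniform and let $\delta=\delta(B,L)$. There is an absolute constant $C$ such that, if $\delta\le n^{-C\log(1/p)}$, then FORECAST with $B$ queries errs with probability at most $\delta^{1/5}$ on every target.*

*Proof.* With $\epsilon=1/24$ and $T=B$, Theorem 1 gives the bound $(120n)^{48\ell}\,\delta^{1/4}$. ∎

### 4.2 Repeatable Queries and Doubling Metrics

Suppose first that every query has as many copies as we need. Let $\mathrm{OPT}(\delta)$ be the least budget with which some strategy finds every target, against every static user, with error at most $\delta$.

**Corollary 2.** *For $\delta\le1/8$, FORECAST finds every target, against every adaptive user, with error at most $\delta$ using*
$$O\Big(1+\frac{\log n\,\log(1/p)}{\log(1/\delta)}\Big)\cdot\mathrm{OPT}(\delta)$$
*queries. For fixed $p$ and $\delta\le1/n$, this is optimal up to a constant factor.*

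*Proof.* The majority of $r$ runs of the optimal strategy errs with probability at most $2^r\delta^{r/2}\le\delta^{r/6}$. Apply Theorem 1 with uniform $\mu$, $\epsilon=1/24$ and $T=B=r\cdot\mathrm{OPT}(\delta)$. The error is at most $(120n)^{48\ell}\delta^{r/24}$, which is at most $\delta$ for $r$ of the stated order. ∎

We now return to comparisons that cannot be repeated. By Theorem 1, FORECAST inherits the high-confidence guarantee of any strategy designed for a special geometry. We illustrate this with doubling metrics. Let $\mathrm{Ball}(x,r)$ be the closed ball in $\mathcal M$, and suppose that $|\mathrm{Ball}(x,2r)|\le c\,|\mathrm{Ball}(x,r)|$ for all $x$ and $r$.

**Corollary 3.** *Fix an error rate $0<\eta<1/2$. There is $f=c^{O(\log2\alpha)}$ such that, for $\delta\le1/2$, FORECAST with $f\log n\log(n/\delta)$ distinct comparisons outputs at most $f\log(n/\delta)$ objects, which include the target with probability at least $1-\delta$.*

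*Proof.* By Corollary 1 it suffices to give a strategy with error $\delta'=(\delta/n)^{O(1)}$. We adapt the algorithm Worcs-I of Kazemi et al.

The strategy keeps a set $V$, initially $\mathcal M$. In a round, let $\Delta$ be the diameter of $V$ and let $u=\Delta/(64(\alpha+1))$. Take a maximal set $\{x_i\}\subseteq V$ with pairwise distances above $u$, and put $U_i=\mathrm{Ball}(x_i,u)$. By the doubling property there are at most $f_0=c^{O(\log2\alpha)}$ centers, and $|U_i|\ge|V|/f_0$ for each $i$.

Call $i$ and $j$ *far* if $d(x_i,x_j)>\Delta/20$. For each far pair, ask $s=O(\log(n/\delta'))$ unused queries from $U_i\times U_j$. Say that $i$ *beats* $j$ if more than half of the answers name the point of $U_i$. Choose an $i$ that beats all indices far from it, and replace $V$ by $V\cap\mathrm{Ball}(x_i,\Delta/16)$. Give up if there is no such $i$.

Suppose $t\in V$, and let $t\in U_{i^*}$. If $j$ is far from $i^*$, $x\in U_{i^*}$ and $y\in U_j$, then $d(t,x)\le2u$ and $d(t,y)>\Delta/20-2u\ge2\alpha u$. So $x$ is the only legal answer. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ the index $i^*$ beats every index far from it in every round. The chosen center is then within $\Delta/20$ of $x_{i^*}$, so $t$ stays in $V$, while the diameter drops by a factor of at least $8$.

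Some $z\in V$ has $d(t,z)\ge\Delta/2$. The set $\mathrm{Ball}(z,\Delta/8)$ lies in $\mathrm{Ball}(t,2\Delta)$, contains at least a $c^{-5}$ fraction of it, and misses $\mathrm{Ball}(t,\Delta/4)$. Thus $|\mathrm{Ball}(t,2\Delta)|$ shrinks by a factor $1-c^{-5}$ per round, and a budget of $B=f_0^2s\lceil c^5\log n\rceil$ suffices. We output $V$ as soon as $|V|\le f_0\sqrt B$. Until then $|U_i||U_j|>B$, so unused queries are always available. ∎

### 4.3 The Confidence Threshold

Corollary 1 requires the optimal strategy to be very reliable. With repetition, dropping this requirement costs only a logarithmic factor for fixed $p$, by Corollary 2. We now show that without repetition it costs a polynomial factor.

**Assumption 1 (local generators).** There are a constant $k$ and functions $g:\{0,1\}^N\to\{0,1\}^{N^2}$, each output bit of which reads $k$ distinct input bits, such that polynomial-size circuits have negligible advantage in distinguishing $g$ of a uniform seed from a uniform string.

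Any local generator of stretch $N^{1+\Omega(1)}$ yields this by composition. The usual candidate is based on Goldreich (2000); see Applebaum (2013) and Jain et al. (2021).

We also use the following result. Two distributions are *$(s,\xi)$-indistinguishable* if no circuit of size $s$ distinguishes them with advantage above $\xi$.

**Lemma 2** (Gentry and Wichs, 2011, Lemma 3.1). *Let $X$ and $X'$ be $(s,\xi)$-indistinguishable, and let $Z\in\{0,1\}^a$ be jointly distributed with $X$. Then there is a $Z'$, jointly distributed with $X'$, such that $(X,Z)$ and $(X',Z')$ are $(s\cdot(\xi/2^a)^{O(1)},\,2\xi)$-indistinguishable.*

**Theorem 2.** *Under Assumption 1 there are constants $c_0,p_0>0$ such that, for every fixed $p\le p_0$, no randomized polynomial-time algorithm solves the following problem.*

- *The input is a $p$-fallible weak oracle with three answers, and a budget $B$ with which some strategy finds every target, against every static user, with error at most $n^{-c_0\log(1/p)}$.*
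- *The algorithm may ask $n^{c_0}B$ queries. It must find every target, against every static user, with probability at least $n^{-c_0}$.*

*Proof.* We divide the objects into groups. In all groups but one, a user whose target is in the group cannot make many of its members fit the answers. An unbounded strategy can discard any such group that has too many fits. An efficient algorithm cannot tell which group is the exception.

We (a) build a shortlist problem, (b) solve it with unlimited computation, (c) show that it is hard, and (d) convert it to exact search. Throughout, $N=2^r$ is large and $r$ is a multiple of $4$. We use the Chernoff bound $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\,\mathbb EX$, where $X$ is a sum of independent $[0,1]$-valued variables.

**(a)** Let $\Sigma=\mathbb F_2^r$. Applying $g$ separately to each of the $r$ bit positions gives a map $g:\Sigma^N\to\Sigma^{N^2}$, which is still pseudorandom. The *value* of $z\in\Sigma^{N^2}$ is the largest number of coordinates in which $z$ agrees with some $g(w)$. For fixed $w$ and uniform $z$, the expected agreement is $N$. A union bound over $w$ shows that a uniform $z$ has value at most $2rN$, except with probability $2^{-rN}$.

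Let $b=100r$. We encode $\sigma\in\Sigma$ by the codeword $\sigma M_1+uM_2\in\mathbb F_2^b$, where $u\in\mathbb F_2^{b/2}$ is uniform. We choose the matrices so that:

1. different pairs $(\sigma,u)$ give codewords at distance more than $b/10$;
2. any $b/10$ columns of $M_2$ are linearly independent, so any $b/10$ bits of an encoding are uniform.

At most $2^{0.47b}$ vectors have weight at most $b/10$. Random matrices therefore fail these conditions with probability at most $2^{0.51b+0.47b-b}+2^{0.47b-b/2}<1$.

Put $\gamma=100^{-kb}$, $I=\lfloor N/(2r)\rfloor$ and $J=N^2/\gamma$. An instance has $I$ *groups* of $J$ *tables* each. Table $j$ of group $i$ has a public string $z^{ij}\in\Sigma^{N^2}$ and $N$ *words*, one for each input of $g$. Each word consists of $b$ queries with answers in $\{0,1,?\}$.

An object consists of a table $(i,j)$, an output coordinate $e$ of $g$, and a codeword for each of the $k$ words that $e$ reads. We require that the $k$ encoded symbols produce the output $z^{ij}_e$. When this object is the target, the constraints are as follows:

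- each of its own $kb$ queries returns the corresponding codeword bit with probability at least $1-2p$;
- every other query of group $i$ returns "?" with probability at least $0.99$;
- the queries of other groups are unconstrained.

This oracle is $p$-fallible for $p\le1/200$, and its size is $N^{O(1)}$. Put $V_i=2rN$ if all strings of group $i$ have value at most $2rN$, and $V_i=N^2$ otherwise. Call the instance *good* if $V_i=N^2$ for at most one $i$.

**(b)** Let $H_2$ denote binary entropy. Fix a constant $\tau\in(0,1/20]$, depending only on $k$, so small that
$$\big(2^{H_2(\tau)b}\,100^{-(1-\tau)b}\big)^k\le N^{1/4}\gamma. \tag{7}$$
A string in $\{0,1,?\}^b$ *fits* a codeword if the two agree in at least $(1-\tau)b$ positions. By property 1, a string fits at most one codeword. An object *fits* if the answers in each of its $k$ words fit its codeword there. At most $N^2$ objects of a table fit.

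The strategy asks every query. For each group $i$ in which at most $7N^{9/4}V_i$ objects fit, it lists those objects. On a good instance the list has size at most $L:=14N^{17/4}$. The target fails to fit with probability at most $k2^b(2p)^{\tau b}$, which is at most $p^{\tau b/2}$ if $p_0$ is small enough.

Now consider a table of the target's group $i$ other than the target's own table. A static user acts there as follows. Independently for each query, she draws an intended answer and then *reveals* it with probability $1/100$, answering "?" otherwise. Condition on the intended answers. Decode each intended word to the symbol of the codeword it fits, or arbitrarily if there is none, and call the result $w\in\Sigma^N$.

An object with coordinate $e$ can fit only if $g(w)_e$ equals the public symbol and each of its $k$ words has at least $(1-\tau)b$ revealed positions. By (7), the expected number of fitting objects in the table is at most $N^{1/4}\gamma V_i$.

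These tables are independent. Each contributes at most $N^2$, and their total has mean at most $N^{9/4}V_i$. By the Chernoff bound, the total exceeds $6N^{9/4}V_i$ with probability at most $2^{-N}$. The target's own table adds at most $N^2$. So the list contains the target except with probability $p^{\tau b/2}+2^{-N}$.

**(c)** Consider a polynomial-size algorithm that sees all answers and always lists at most $L'=N^{1/4}L$ objects. We show that for some good instance, target and static user, it lists the target with probability at most $N^{-1/4}$.

Let $\mathcal D_1$ be the following distribution of a table's string and answers. Draw $w\in\Sigma^N$ uniformly and set $z=g(w)$. Encode each symbol of $w$ independently, and reveal each codeword bit with probability $1/100$.

We claim that for every polynomial $s$ and inverse polynomial $\xi$, there is a distribution $\mathcal D_0$ in which $z$ is uniform and which is $(s,\xi)$-indistinguishable from $\mathcal D_1$.

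Call a word *exposed* if more than $b/10$ of its bits are revealed. This happens with probability at most $N^{-10}$, so at least $a$ words are exposed with probability at most $N^{-9a}$. Choose a constant $a$ with $N^{-9a}\le\xi/4$. Let $Z$ list the indices and symbols of the exposed words if there are fewer than $a$, and let $Z$ be empty otherwise. It has $O(\log N)$ bits.

By property 2, the revealed bits of unexposed words are uniform and independent of $w$. So a polynomial-size sampler can generate the answers from $Z$ alone, reproducing $\mathcal D_1$ up to statistical distance $\xi/2$. Lemma 2 gives a $Z'$ that accompanies a uniform $z$. Running the same sampler on $Z'$ defines $\mathcal D_0$ and proves the claim.

Take $\xi=1/(IJ)$, and take $s$ large enough to build an instance and run the algorithm. In experiment $E_0$, all tables are drawn independently from $\mathcal D_0$. Experiment $E_i$ is the same, except that the tables of group $i$ are drawn from $\mathcal D_1$.

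Let $X_i$ be the number of listed objects in group $i$. Some $i$ has $\mathbb E_{E_0}X_i\le L'/I$. Apply a hybrid argument over the $J$ tables of this group to the test that accepts with probability $X_i/L'$, hard-wiring the other tables. It gives
$$\mathbb E_{E_i}X_i\le L'(1/I+J\xi)=2L'/I .$$

Now draw the instance, the encodings in group $i$, and the answers outside group $i$ as in $E_i$. Choose a table $j$ of group $i$ and a coordinate $e$ uniformly. Let the target $h_{j,e}$ be the object given by the actual encodings of the $k$ words that $e$ reads in that table. The user gives the drawn answers outside group $i$. She always reveals the target's own $kb$ bits, and she reveals every other codeword bit of group $i$ with probability $1/100$. For each outcome of these draws, this is a legal static user.

For fixed $j$ and $e$, this process is exactly $E_i$ conditioned on those $kb$ bits being revealed, an event of probability $\gamma$. The objects $h_{j,e}$ are distinct. So the target is listed with probability at most
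$$\frac1{JN^2}\sum_{j,e}\frac{\Pr_{E_i}[h_{j,e}\text{ is listed}]}\gamma\le\frac{\mathbb E_{E_i}X_i}{N^4}\le\frac{28N^{1/2}}I=O(rN^{-1/2}).$$
The instance is good except with probability $IJ2^{-rN}$. By averaging, the required instance, target and user exist.

**(d)** Let $W$ be the number of queries so far. Replace each object by $W$ clones with the same constraints. The number of objects $n$ is then at most some fixed $\bar n=N^{O(1)}$. Give each clone $b'=\lceil\log_2\bar n\rceil$ new *check* queries. With probability at least $1-2p$, a check returns $1$ if its clone is the target and $0$ otherwise.

An unbounded strategy computes the list of (b), asks all checks of all clones of listed objects, and outputs a clone with a majority of $1$s. It uses at most $B=2b'WL$ queries. Some majority is wrong with probability at most $\bar n2^{b'}(2p)^{b'/2}\le p^{b'/4}$, for $p_0\le2^{-10}$. Both $b$ and $b'$ are $\Omega(\log n)$. So for a small constant $c_0$ and large $N$, the total error is at most $n^{-c_0\log(1/p)}$. We also choose $c_0$ so that $\bar n^{c_0}\le N^{1/20}$.

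Suppose that an algorithm as in the theorem exists. Simulate it with every check answered $0$, stopping it if it exceeds its time bound or $N^{1/20}B$ queries. Say that it *touches* a clone if it asks one of the clone's checks or outputs the clone. List each original object that has at least $N^{-1/10}W$ touched clones. This list has size at most $3b'N^{3/20}L\le L'$. By (c), there are a good instance, an original target and a static user for which the target is listed with probability at most $N^{-1/4}$.

Let the true target be a uniformly random clone of that object, and let the user answer checks correctly. The real run agrees with the simulation until the true clone is touched. So the algorithm succeeds only if the simulation touches that clone. This has probability at most $N^{-1/4}+N^{-1/10}<n^{-c_0}$, a contradiction. ∎

Table 1 compares our guarantee with the closest earlier ones.

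**Table 1: Comparison of guarantees**

| Source | Answers | Needs repetition | Guarantee |
|---|---|---|---|
| Kazemi et al. (2018) | abstentions, no errors | no | entropy bound for doubling demands |
| Nowak (2011) | unknown bounded error rates | yes | logarithmic cost under geometric conditions |
| Gan et al. (2021) | known distributions | yes | ratio $O(s^{-1}\log(n/\delta)\log n)$ |
| Chen et al. (2017) | known distributions | no | polylogarithmic ratio, depending on the noise |
| Theorem 1 | unknown, in $p$-fallible convex sets | no | same budget, error $n^{O(\log(1/p))}\delta^{1/4}$ |

## 5 Conclusion

Near-optimal search with a fallible user requires neither repeated questions, nor exact noise probabilities, nor low dimension, provided the instance can be solved with high confidence. Theorems 1 and 2 determine the required confidence up to a constant factor in $\log(1/\delta)$.

Our constants are large, and our benchmark has a fixed budget rather than an expected one. Theorem 2 is conditional and concerns general weak oracles, so it remains open whether metric comparisons alone are hard at low confidence. We also do not know whether an efficient algorithm can improve the exponent $T/(T+2B)$.
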